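# Easy and Hard Phases of Source Location and Random-Field Antiferromagnets on Regular Networks of Large Girth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ground states of two-state antiferromagnets on $K$-regular networks of large girth, $K\ge3$. The network is chosen by an adversary. The fields, of finite mean, and the couplings are then drawn independently. For every such disorder law we prove a dichotomy. If the linear relaxation is asymptotically exact on the random regular network, local algorithms reach any prescribed accuracy per node on all networks of sufficiently large girth. Otherwise, reaching some fixed accuracy is NP-hard under randomized reductions, however large the girth. The source location model of Yeung and Wong belongs to this class in its singlet regime and in part of its doublet regime. Both Almeida–Thouless lines they computed are exact boundaries between the two cases. The maximum weight independent set problem with exponential weights is in the easy case for $K\le4$ and in the hard case for $K\ge5$.

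## 1. Introduction

A main reason for applying spin glass theory to optimization is the hope that a phase diagram tells us where a problem becomes intractable. Yeung and Wong [1] pursued this for the placement of sources in a transportation network. Using the cavity method, they found two Almeida–Thouless (AT) lines on which the replica symmetric (RS) solution loses stability as deficient nodes become more common. In their simulations, belief propagation stopped converging at the first of these lines. Such evidence concerns one ansatz and one algorithm, and leaves open whether the lines constrain all efficient algorithms.

In this paper we show that they do, when the deficient nodes are random and the locally tree-like network is arbitrary. We deduce this from a classification of antiferromagnetic ground state problems under arbitrary independent disorder. The classification does not require solving the cavity equations, or even knowing how many solutions they have.

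A comparable picture exists for counting problems without disorder. The hard-core partition function can be approximated below the uniqueness threshold of the tree [2], and cannot above it unless NP = RP [3, 4]. Hardness extends to other antiferromagnets [4, 5]. We borrow from these works the use of random bipartite blocks as two-state devices in a reduction from MAX-CUT. Their analysis rests on an explicit description of the dominant phases, which is not available under general quenched disorder.

For random weights on arbitrary networks, less is known. With exponential weights, the independent set recursion on the regular tree forgets its boundary for $K=3,4$ and not for larger $K$ [6]. Gamarnik, Goldberg and Weber [7] gave an approximation scheme for maximum degree 3, with no girth condition, and proved hardness above an unspecified large degree. Bennett, Reichman and Shinkar [8] showed that hardness survives random deletions in networks of unbounded degree. These results do not locate a computational threshold.

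Vertex cover on Poissonian random graphs suggests what the threshold should be. There, leaf removal and the RS solution break down at the same mean degree [9–11], as does linear programming in numerical experiments [12]. When the weights are adversarial too, linear programming is known to decide tractability [13]. The gadgets behind that theorem need prescribed weights, whereas a reduction in our setting controls none of them.

Section 2 defines the model and states the results. Section 3 reduces the problem to colouring a core, whose structure is analysed in Section 4. Hardness is proved in Section 5, and the phase boundaries are computed in Section 6. Section 7 concludes. The Appendix gives an exact algorithm below the AT lines.

## 2. The Model

### 2.1 Model Formulation

Consider a $K$-regular network of $N$ nodes, with $K\ge3$. Its *girth* is the length of its shortest cycle. The nodes carry i.i.d. fields $w_i\ge0$ of finite mean. Independently, the links carry i.i.d. couplings $J_{ij}\in[0,\infty]$. We maximize

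$$F(\sigma)=\sum_i w_i\sigma_i-\sum_{(ij)}J_{ij}(\sigma_i+\sigma_j-1)_+ ,\qquad \sigma\in\{0,1\}^N, \tag{1}$$

and write $F^*$ for the maximum. The case $J=\infty$ is the maximum weight independent set problem. Expectations are denoted by $\langle\cdot\rangle$.

We *cap* each coupling, replacing it by $\min(J_{ij},w_i,w_j)$. If a lowered link has both ends at 1, setting its lighter end to 0 does not decrease the capped $F$. So $F^*$ is unchanged, and solutions convert back in linear time. From now on $J_{ij}$ is the capped coupling, which is integrable. Let $F^{\rm LP}$ be the maximum of (1) over $[0,1]^N$.

In the source location problem [1], each node is deficient with probability $\phi_d$, and is otherwise a source of unlimited supply. We choose a subset $C$ of the deficient nodes $\mathcal N_D$ to be consumers, each requiring a net inflow of at least 1. Every other deficient node becomes a source at cost $u^2/2$. A current $y$ on a link costs $y^2/2$.

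Let $A_C$ be the adjacency matrix of $C$ and $e(C)$ its number of links. The least transportation cost is $\frac12\mathbf 1^{T}(K-A_C)^{-1}\mathbf 1=\frac12\sum_{r\ge0}K^{-r-1}\mathbf 1^{T}A_C^r\mathbf 1$. There are at least $2e(C)$ walks in $C$ of each positive length. Hence the total energy satisfies

$$E(C)\ge\frac{u^2}{2}|\mathcal N_D|-\frac{h|C|-e(C)}{K(K-1)},\qquad h=\frac{(K-1)(Ku^2-1)}{2}, \tag{2}$$

with equality when $C$ consists of singlets and doublets.

If $0<h\le2$, removing a consumer with two or more consuming neighbours does not decrease $h|C|-e(C)$. In this range source location is therefore equivalent to (1), with $J=1$, $w_i=h$ on deficient nodes and $w_i=0$ elsewhere. The singlet regime is $h<1$, where capping shows that $F^*$ is $h$ times its value at $h=1$. The commensurate doublet point analysed in [1] is $h=2$, that is, $u^{-1}=\sqrt{K(K-1)/(K+3)}$.

### 2.2 Major Results

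We shall see that $\langle F^{\rm LP}\rangle/N$ tends to a constant $f_{\rm LP}$ as the girth diverges. Let $f_{\rm ran}\le f_{\rm LP}$ be the upper limit of $\langle F^*\rangle/N$ on the random $K$-regular network, formed by pairing half-links uniformly.

**Theorem 1.** *Fix $K\ge3$ and disorder laws as above.*

*(a) (Easy phase.) Suppose $f_{\rm ran}=f_{\rm LP}$. For every $\epsilon>0$ there are $g$ and a randomized local algorithm, running in linear time, whose output satisfies $\langle F^*-F(\sigma)\rangle\le\epsilon N$ on every $K$-regular network of girth at least $g$.*

*(b) (Hard phase.) Suppose $f_{\rm ran}<f_{\rm LP}$. There is $\epsilon_0>0$ such that the following holds for every $g$. Unless NP = RP, no randomized polynomial-time algorithm estimates $\langle F^*\rangle$ within $\epsilon_0N$, with probability $2/3$, on every $K$-regular network of girth at least $g$. If the disorder can be sampled in polynomial time, the same holds for finding $\sigma$ with $F(\sigma)\ge F^*-\epsilon_0N$, where the probability includes the disorder.*

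The AT lines obtained in [1] are

$$\phi_d^{\rm AT}=\frac{K^{K-2}}{(K-1)^{K-1}}\quad(0<h\le1),\qquad\quad \phi_d^{\rm AT}=\frac{1}{(K-1)(K-2)(1-s)s^{K-3}}\quad(h=2), \tag{3}$$

where $s=\big[(2K-3)(K-1)-\sqrt{(K-1)(5K-9)}\big]/[2K(K-2)]$. For $K=3$ they equal $3/4$ and $\sqrt3/2$.

**Theorem 2.** *Let $0<h\le1$ or $h=2$. Source location is in the easy phase for $\phi_d\le\phi_d^{\rm AT}$ and in the hard phase for $\phi_d>\phi_d^{\rm AT}$. For $\phi_d<\phi_d^{\rm AT}$ there is also a fixed $g$ such that, on every $K$-regular network of girth at least $g$, an exact optimum is found in polynomial time with probability at least $1-1/N$.*

**Theorem 3.** *Maximum weight independent set with exponential weights is in the easy phase for $K=3,4$ and in the hard phase for every $K\ge5$.*

The easy half of Theorem 3 is essentially contained in [6].

## 3. The Relaxed Problem on the Bethe Lattice

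### 3.1 Factors and Limits

Let $\mathbb T$ be the $K$-regular tree, with root $o$ and disorder $\omega$. A *factor* assigns to each node or link a measurable function of $\omega$, in a way that commutes with automorphisms. It is *simple* if it inspects only a finite ball, and only through a finite partition of the disorder values into intervals with rational ends. Every integrable factor is an $L^1$ limit of simple ones.

On a locally tree-like sequence of networks, we evaluate a factor through simple approximants whose accuracy improves sufficiently slowly. Averages over nodes then converge in probability to expectations. An identity holding almost surely on $\mathbb T$ holds up to a total error of expectation $o(N)$. The same applies to rules that use auxiliary independent random numbers.

The networks may carry further bounded variables, such as $\sigma$, depending on the disorder in any way. Take realizations along which the averages of our countably many factors converge. The view from a uniformly chosen node then has subsequential limits. Each such *limit* is an automorphism-invariant joint law of $\omega$ and the extra variables on $\mathbb T$. Conditional expectations given $\omega$ are factors.

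### 3.2 The Core

For link variables $0\le z_{ij}\le J_{ij}$, put $Z_i=\sum_jz_{ij}$ and $D(z)=\sum_i(w_i-Z_i)_++\sum_{(ij)}z_{ij}$. For $x\in[0,1]^N$,

$$\begin{aligned}D(z)-F(x)={}&\sum_i\big[(w_i-Z_i)_+(1-x_i)+(Z_i-w_i)_+x_i\big]\\&+\sum_{(ij)}\big[z_{ij}(1-x_i-x_j)_++(J_{ij}-z_{ij})(x_i+x_j-1)_+\big].\end{aligned}\tag{4}$$

We call the right side the *slack*. All its terms are non-negative. By linear programming duality, $\min_zD(z)=F^{\rm LP}$.

**Lemma 1.** *There are factors $z$ and $x$ for which every term of the slack vanishes almost surely.*

*Proof.* Take a limit of optimal pairs $(z,x)$ on networks of diverging girth. In this limit $D$ and $F$ have the same expectation per node. Replace $z$ and $x$ by their conditional expectations given $\omega$. Since $D$ is convex and $F$ is concave, $D-F$ does not increase. By (4) it cannot become negative. ∎

Fix this $z$, and let $f_{\rm LP}$ be the expectation of $D(z)$ per node. Evaluating the two factors shows that $\langle F^{\rm LP}\rangle/N\to f_{\rm LP}$ on every locally tree-like sequence.

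Zero slack is a collection of conditions of the forms $x_i=1$, $x_i=0$, $x_i+x_j\ge1$ and $x_i+x_j\le1$. They survive *rounding*, which sends values below $\frac12$ to 0 and values above $\frac12$ to 1.

Now let $x$ be half-integral with zero slack, and overwrite its values $\frac12$ arbitrarily. Only links with both ends overwritten can acquire slack. Indeed, $x_j=\frac12$ forces $w_j=Z_j$. It also forces $z_{ij}=J_{ij}$ for neighbours with $x_i=1$, and $z_{ij}=0$ for neighbours with $x_i=0$. This is the persistency property of [14, 15].

Among half-integral factors of zero slack, choose $x$ to minimize $\Pr(x_o=\frac12)$. The minimum is attained: along a minimizing sequence, let each factor overwrite the values $\frac12$ left by its predecessors, and pass to the pointwise limit.

The *core* consists of the nodes with $x_i=\frac12$ and the links between them with $J_{ij}>0$. Its connected components are called *clusters*. For a colouring $\sigma$ of the core by 0 and 1, the slack is

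$$S(\sigma)=\sum_{(ij)\text{ in the core}}\big[z_{ij}\mathbf 1\{\sigma_i=\sigma_j=0\}+(J_{ij}-z_{ij})\mathbf 1\{\sigma_i=\sigma_j=1\}\big].$$

By (4) and persistency,

$$F^*=Nf_{\rm LP}-\min_\sigma S(\sigma)+o(N). \tag{5}$$

A colouring is *proper* if no core link has equal colours at its ends. Proper colourings have zero slack, so bipartite networks attain $f_{\rm LP}$. This corresponds to the modulation mode discussed in [1]. The minimality of $x$ gives a converse.

**Lemma 2.** *Let $U$ be a factor that is a union of clusters. Suppose $(\omega,\sigma)$ is invariant and $\sigma$ has zero slack on $U$. Then $\langle\sigma_o\mid\omega\rangle=\frac12$ when $o\in U$, and $\sigma$ is proper on $U$.*

*Proof.* Overwrite $x$ on $U$ by $\langle\sigma\mid\omega\rangle$ and round. The result is a half-integral factor of zero slack, so minimality gives the first claim. Given $\omega$, the patterns 00 and 11 are then equally likely on each core link of $U$. At least one of them has positive slack, so neither occurs. ∎

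## 4. The Structure of the Core

### 4.1 Colourings of Random Networks

Call a cluster *branching* if some node in it has three disjoint infinite branches within the cluster. Let $\mathcal B$ be the union of these clusters. The next lemma is a conditional version of the entropy inequalities for random regular graphs [16].

**Lemma 3.** *Let $U$ be a factor that is a union of branching clusters. Consider the random $K$-regular network, ordinary or bipartite. After excluding events of probability $o(1)$, every limit colouring that is proper on $U$ is determined on $U$ by $\omega$ and, in the bipartite case, the side of the root.*

*Proof.* The *trunk* consists of the core links of $U$ that lie on a doubly infinite path in their cluster. No node has trunk degree 1, and each cluster of $U$ has a node of trunk degree at least 3.

Fix a simple approximant of the trunk, of radius $r$, with degrees $d_i$. Colourings with a proper limit eventually have at most $\beta N$ monochromatic links in this approximant. Here $\beta\in(0,\frac12)$ can be taken to tend to 0 as the approximant improves.

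The *type* of a half-link records the discretized disorder on its link and on the two trees of non-backtracking walks of depth $r$ leaving that link. It also records the side, in the bipartite case. Any pairing that joins each half-link to one of the mirror type reproduces all the types, by induction on the depth. So, given the types, the pairing is uniform among such pairings, as in [17]. The type of a node is the multiset of the types of its half-links.

We colour only nodes with $d_i\ge1$. Let $m_i$ be the fraction of colour 1 among nodes of the same type as $i$, and let $H$ be the binary entropy. There are polynomially many profiles $(m_i)$, each shared by at most $\exp\sum_iH(m_i)$ colourings.

Give each half-link of the approximant the colour of its node, and reverse one half-link on each monochromatic link. There are at most $e^{KNH(\beta)}$ choices for the reversed set. After the reversal, all pairs must be bichromatic.

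Consider a class of $k$ links. If its two half-link types differ and have colour fractions $s$ and $1-s$, this event has probability $1/\binom{k}{sk}$. If the two types coincide, the fraction must be $\frac12$ and the probability is $2^k/\binom{2k}{k}$. Up to a polynomial factor, the total probability is thus at most $\exp[-\frac12\sum H(s)]$, where the sum runs over the half-links of the approximant.

By concavity and the bound $|H(s)-H(s')|\le H(|s-s'|)$, this sum is at least $\sum_id_iH(m_i)-KNH(\beta)$. A union bound shows that, with probability $1-o(1)$, all the colourings considered satisfy

$$\sum_{i:\,d_i\ge1}(d_i-2)H(m_i)\le4KNH(\beta).$$

Pass to the limit and then improve the approximant. Both $\beta$ and the density of nodes with $d_i=1$ tend to zero. So at nodes of trunk degree at least 3, the colour is predicted arbitrarily well by the type. Properness determines the rest of each cluster. ∎

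### 4.2 The Easy Phase

Clusters outside $\mathcal B$ can be coloured locally. Delete each of their links independently with probability $\epsilon$. At most two infinite paths start from any of their nodes, so all remaining components are finite. Give each component a random proper colouring. The expected slack per node is at most $\epsilon K\langle J\rangle/2$.

Suppose $\Pr(o\in\mathcal B)=0$. Use this rule on the core and $x$ elsewhere, and take a simple approximant. This is a local algorithm with expected value arbitrarily close to $f_{\rm LP}$ per node. Hence $f_{\rm ran}=f_{\rm LP}$ and the conclusion of Theorem 1(a) holds.

Suppose instead that $\Pr(o\in\mathcal B)>0$. If $f_{\rm ran}=f_{\rm LP}$, then (5) gives a limit colouring of the ordinary random network with zero slack. On $\mathcal B$ its conditional mean is $\frac12$ by Lemma 2, yet it is determined by $\omega$ by Lemma 3. This is impossible, so $f_{\rm ran}<f_{\rm LP}$.

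This proves Theorem 1(a), and identifies the hard phase with the condition $\Pr(o\in\mathcal B)>0$. We assume this condition until the end of Section 5.

### 4.3 Pieces and Forcing Paths

On a bipartite network with sides $V^+$ and $V^-$, the *pure colouring of sign* $\pm$ is the indicator of $V^\pm$. The following decomposition is of the kind found by Chifan and Ioana [18].

**Lemma 4.** *$\mathcal B$ is the disjoint union of finitely or countably many factors $U_1,U_2,\dots$, called pieces. Each is a union of clusters and has positive density. Any factor that is constant on each cluster of a piece is almost surely constant on that piece.*

*Proof.* Consider the events contained in $\{o\in\mathcal B\}$ that are unchanged when the root moves along a core link. We must show that their $\sigma$-algebra is purely atomic.

If it had a non-atomic part $U$, repeated halving would give such events $A_k\subset U$ with $\mathbf 1_{A_k}\to\frac12\mathbf 1_U$ weakly. Colour the random bipartite network with sign $+$ on $A_k$ and sign $-$ elsewhere, and let $k$ grow slowly with $N$. The limit is proper on $\mathcal B$. On $U$, its conditional mean given $\omega$ and the side is $\frac12$. This contradicts Lemma 3. ∎

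A *$c$-forcing path* is a path $i_0,\dots,i_m$ in the core, together with alternating bits $b_0,\dots,b_m$, such that giving both $i_t$ and $i_{t+1}$ the colour $b_t$ incurs slack at least $c$, for each $t<m$. A colouring that agrees with the bits at one node and disagrees at a later node has slack at least $c$ on the path.

**Lemma 5.** *For each piece there is $c\in(0,1)$ with the following property. For every $m$, a factor with auxiliary randomness selects link-disjoint $c$-forcing paths of length $m$ in the piece, covering on average at least $c$ links per node.*

*Proof.* Build a maximal link-disjoint family greedily in random order. This is well defined because each path conflicts with boundedly many others. Suppose that for every $c$ there is an $m$ for which the family covers fewer than $c$ links per node.

On the uncovered links of the piece, forbid every pattern of slack at least $c$. These are two-variable clauses. By maximality, their chains of implications have length less than $m$.

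Visit the nodes in random order. Set each unassigned node to 0 and propagate the consequences. On a tree, a propagation cannot contradict itself. It cannot contradict earlier assignments either, because these are closed under implication. Each step has bounded range, so this defines a factor with auxiliary randomness.

Its slack per node is at most $Kc/2$ plus the coupling per node on the covered links. By integrability this tends to 0 with $c$. Running these rules on the ordinary random network, with $c\to0$ slowly, gives a limit colouring of zero slack on the piece. As in Section 4.2, this contradicts Lemmas 2 and 3. ∎

## 5. The Hard Phase

### 5.1 The Network

For a graph $Q$, let $\mathrm{uncut}(Q)$ be the least number of edges with equal signs at their ends, over all assignments of signs to its vertices. There are constants $\alpha_0<\alpha_1$ such that, for cubic graphs on $k$ vertices, distinguishing $\mathrm{uncut}(Q)\le\alpha_0k$ from $\mathrm{uncut}(Q)\ge\alpha_1k$ is NP-hard [19].

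Replace each edge of $Q$ by a path of $2L+1$ edges, called a *wire*. Its middle edge is *weak* and has density $\delta$. The other edges are *strong* and have density $\rho$, where $\delta\le\rho\le1/6$.

Replace each vertex $v$ of the subdivided graph by a *block* with two sides $V_v^+$ and $V_v^-$. Each side has $n$ nodes, and each node has $K$ half-links. An edge $vv'$ of density $\theta$ becomes a *bundle*. It consists of $\lfloor\theta Kn\rfloor$ *bridges* from $V_v^+$ to $V_{v'}^+$, and as many from $V_v^-$ to $V_{v'}^-$. Their half-links are chosen and paired uniformly. The remaining half-links of each block are paired uniformly between its two sides.

The network is $K$-regular, with $N=2n(3L+1)k$. If adjacent blocks are purely coloured with opposite signs, their bundle has no slack.

Below, "w.h.p." means with probability tending to 1 as $n\to\infty$, uniformly in $Q$, for a given block, bundle or wire. The other parameters are held fixed. The local limit is $\mathbb T$, and the positions of the bridges are independent of the disorder.

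### 5.2 Blocks and Bundles

Fix a piece $U_a$. In this subsection, slack and disagreements between colourings are counted on $U_a$ only.

**Lemma 6.** *For every $\eta>0$ there is $\beta>0$ such that, if $\rho\le\beta$, the following holds w.h.p. Every colouring with slack at most $\beta n$ inside a block differs from a pure colouring at no more than $\eta n$ of its nodes.*

*Proof.* Otherwise there are counterexamples with $\beta\to0$ and $n\to\infty$, which can be chosen outside the excluded events of vanishing probability. Pair the half-links of the bridges at random between the two sides of the block. This gives a random bipartite regular network with the same limit.

The limit colouring has zero slack on $U_a$. By Lemmas 2 and 3, it is proper there and equals a factor $\psi_+$ or $\psi_-$ according to the side. Its conditional mean is $\frac12$, so $\psi_-=1-\psi_+$. Properness now says that $\psi_+$ is constant on clusters. By Lemma 4 it is constant on $U_a$. The limit is therefore pure, a contradiction. ∎

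**Lemma 7.** *There is $\kappa_a\in(0,1)$, depending only on the piece, with the following property. Let a bundle have density $\theta$, and let $\eta\rho\le\kappa_a\theta$. Then w.h.p. every colouring that is within $\eta n$ of pure on each of its two blocks, with equal signs, has slack at least $\kappa_a\theta n$ on these blocks and the bundle.*

*Proof.* Take $c$ from Lemma 5, and paths of length $3m$ with $m=\lceil1/\rho\rceil$. On average, at least $c/3m$ paths start at each node. Let $\chi$ be the pure colouring of the two blocks.

Keep the paths that start in the first block with $b_0=\chi(i_0)$, cross the bundle in their middle third, and use no other bridge. The condition on $b_0$ selects one side for each path. The conditions on bridges have limiting probability at least $m\theta(1-3\rho)^{3m}\ge4^{-11}m\theta$. So w.h.p. we keep at least $c'\theta n-o(n)$ paths, where $c'=4^{-11}c/3$.

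On a kept path, $\chi$ agrees with the bits on the first third and disagrees on the last third. The path thus carries slack at least $c$, unless $\sigma\ne\chi$ throughout one of these thirds. Each node lies on at most $K$ paths, so there are at most $2K\eta n/m\le2K\eta\rho n$ exceptions. The claim follows with $\kappa_a=cc'/8K$. ∎

The nodes that deviate from a pure colouring could include the ends of all bridges, since bridges are rare. The next lemma shows that this cannot persist along a wire.

**Lemma 8.** *Fix $\rho$ and $\eta$. For all large $\ell$, the following holds w.h.p. for $\ell$ consecutive blocks inside a wire, joined by strong bundles. Let $\chi$ be pure with alternating signs. Suppose $\sigma$ has total slack at most $n$, and differs from $\chi$ at no more than $\eta n$ nodes of each block. Then in one of these bundles, at most $3K\rho\eta n$ bridge ends have $\sigma\ne\chi$.*

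*Proof.* Take a limit of counterexamples with $\ell\to\infty$, rooted uniformly in these blocks. The ends of the chain are negligible, so the limit is invariant. Each link is a bridge independently with probability $2\rho$, and the slack is zero. By Lemma 2, $\varphi=\mathbf 1\{o\in U_a,\ \sigma_o\ne\chi_o\}$ is constant on clusters.

Let $\psi$ be the number of bridges at $o$ minus $2K\rho$. Let $P$ be the walk that picks a uniform neighbour and moves only if the link is in the core. It is self-adjoint and $P\varphi=\varphi$, so $\langle\varphi\psi\rangle=\langle\varphi P^t\psi\rangle$. Independence of the bridges gives

$$\langle(P^t\psi)^2\mid\omega\rangle\le2K\sum_jP^t(o,j)^2,$$

which tends to zero on infinite clusters. Hence $\langle\varphi\psi\rangle=0$.

The average number of deviating bridge ends per bundle is therefore at most $2K\rho\eta n+o(n)$. This contradicts the choice of counterexamples. ∎

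### 5.3 The Domain Wall Energy

**Proposition 1.** *For every small $\epsilon>0$ there are $\delta,\rho,L$ such that, for all large $n$, some number $\tau\ge\kappa_1\delta n/2$ independent of $Q$ satisfies*

$$\big\langle\,|F^*-Nf_{\rm LP}+\tau\,\mathrm{uncut}(Q)|\,\big\rangle\le C_K\,\epsilon\,\delta nk. \tag{6}$$

*The average is over the network and the disorder, and $C_K$ depends only on $K$.*

*Proof.* We choose the parameters in the following order.

1. Choose $I$ so that $\langle J_{oj}\mathbf 1\{o\in\bigcup_{a>I}U_a\}\rangle\le\epsilon$ for a neighbour $j$ of $o$. Put $\epsilon'=\epsilon/I$, $\kappa=\min_{a\le I}\kappa_a$ and $M=2K\langle J\rangle+1$. A weak bundle has total coupling at most $M\delta n$ w.h.p.
2. Fix the ratio $\rho/\delta=3M/\kappa$.
3. Choose $\eta\le\kappa\delta/\rho$ so small that w.h.p. any $3K\rho\eta n$ bridges of a strong bundle have total coupling at most $\epsilon'\delta n$. By integrability, this choice depends on $\delta$ and $\rho$ only through their ratio.
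4. Take $\beta\le1/6$ from Lemma 6 for all $a\le I$, and set $\rho=\beta$. Then $3M\delta\le\beta$.
5. Take $\ell$ from Lemma 8 for all $a\le I$.

The *window* of a wire consists of the $\ell$ blocks on each side of its weak bundle. Let $W_a$ be the least slack of $U_a$ in the window when both end blocks are pure with a given common sign.

Replace the factors by simple approximants of a fixed radius $r$, accurate enough that w.h.p. every slack in the window changes by at most $\epsilon'\delta n$. Set $L=\ell+r+1$. The law of the modified $W_a$ is then independent of $Q$, of the wire and of the common sign. Let $\tau_a$ be its mean. Changing one disorder variable or switching two links changes the modified $W_a$ by a bounded amount, so Azuma's inequality gives

$$|W_a-\tau_a|\le2\epsilon'\delta n\quad\text{w.h.p.} \tag{7}$$

Alternating the signs inward from both ends shows that $W_a\le M\delta n$ w.h.p. By Lemma 6, every block then has a sign in a minimizing colouring. The end blocks are at odd distance, so two adjacent signs are equal. Lemma 7 gives $W_a\ge\kappa_a\delta n$. Thus $\tau=\sum_{a\le I}\tau_a$ is at least $\kappa_1\delta n/2$ for small $\epsilon$.

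*Upper bound on the slack.* Take optimal signs on $Q$ and extend them alternately along the strong edges. Use the corresponding pure colourings on $\mathcal B$. In the windows of uncut edges, replace them on each $U_a$, $a\le I$, by the minimizer defining $W_a$. The pieces with $a>I$ pay only on weak bundles, at most $2K\epsilon\delta n+o(n)$ per wire in expectation. Colour the clusters outside $\mathcal B$ as in Section 4.2, with slack $o(N)$. The total is at most $\tau\,\mathrm{uncut}(Q)$ plus an error of expectation $O(K\epsilon\delta nk)$.

*Lower bound on the slack.* Fix $a\le I$ and any colouring. The *star* of a vertex of $Q$ consists of the blocks reached from it through strong bundles. Call a star *exceptional* if one of the above w.h.p. statements fails on it or on an incident wire. As $n\to\infty$, the expected fraction of exceptional stars vanishes. Call any other star *expensive* if its slack on $U_a$ is at least $3M\delta n$, and *ordered* otherwise.

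In an ordered star, every block is within $\eta n$ of pure by Lemma 6. The signs alternate by Lemma 7, since $\kappa\rho=3M\delta$. Give the vertex of $Q$ the sign of its own block. Give arbitrary signs to the other vertices. At least $\mathrm{uncut}(Q)$ edges have equal signs at their ends.

An expensive star pays $M\delta n\ge\tau_a-2\epsilon'\delta n$ for each of its three edges. Now consider an uncut edge between two ordered stars. Lemma 8 supplies a bundle in each half of its window. Reset the colouring to the alternating pure one outward of these two bundles. By step 3, this adds at most $2\epsilon'\delta n$ of slack, and the result is admissible for $W_a$. By (7), the original slack in the window was at least $\tau_a-4\epsilon'\delta n$.

These windows and the expensive stars are disjoint. Summing over $a\le I$ gives $\min S\ge\tau\,\mathrm{uncut}(Q)$, up to an error of expectation $O(\epsilon\delta nk)$. Together with (5), the two bounds prove (6). ∎

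### 5.4 The Reduction

The constant $\kappa_1$ does not depend on $\epsilon$. By (6) and Markov's inequality, we can fix $\epsilon$ so that, with probability $0.99$, $F^*$ is within $\tau(\alpha_1-\alpha_0)k/10$ of $Nf_{\rm LP}-\tau\,\mathrm{uncut}(Q)$. By Jensen's inequality, the same holds for its average over the disorder. The two cases of the MAX-CUT problem are then separated by at least $4\epsilon_0N$, where $\epsilon_0>0$ does not depend on $n$.

Given $g$, the expected number of cycles shorter than $g$ is $O(k)$, uniformly in $n$. Take a link $(ij)$ on such a cycle. Take a link $(i'j')$ at distance at least $g$ from it and on no short cycle. Replacing the two by $(ii')$ and $(jj')$ destroys the cycle and creates no short one. Each switch changes $F^*$ by a bounded amount in expectation. If $n$ is a large enough constant, we obtain a network of girth at least $g$ with negligible error.

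The construction takes polynomial time, and rational approximations of $f_{\rm LP}$ and $\tau$ are constants of the reduction. An estimate of $\langle F^*\rangle$ within $\epsilon_0N$ decides the MAX-CUT instance with bounded error. So does the value of a near-optimal configuration for sampled disorder. Either algorithm would give NP ⊆ BPP, and hence NP = RP. This proves Theorem 1(b).

## 6. The Phase Boundaries

### 6.1 Criteria from the Cavity Recursion

Suppose the coupling before capping is a constant $J\in(0,\infty]$. The zero-temperature cavity recursion is

$$X_{i\to j}=\min\Big\{J,\Big(w_i-\sum_{l\ne j}X_{l\to i}\Big)_+\Big\}, \tag{8}$$

where $l$ runs over the neighbours of $i$. Let $\mathcal T$ be the induced map on laws, for independent inputs. For independent $X_l\sim\mu$ and $X'_l\sim\nu$, define

$$\Phi(\mu,\nu)=\frac12\Big\langle\Big(w-\sum_{l=1}^KX_l\Big)_++\Big(w-\sum_{l=1}^KX'_l\Big)_++K\min(X_1,X'_1)\Big\rangle .$$

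We use the RS interpolation bound [20], proved for prescribed degrees in [21]. At zero temperature it states that

$$f_{\rm ran}\le\Phi(\mu,\mu)\quad\text{for every law $\mu$ on $[0,J]$ of finite mean.} \tag{9}$$

For bounded $w$ and $J$, apply [21] to the weight $e^{\beta F}$ with trial fields $\beta X$, and let $\beta\to\infty$. The link factor $1-(1-e^{-\beta J})\sigma_i\sigma_j$ has the form required there. Truncation gives the general case.

**Proposition 2.** *(a) If the iterates of $\mathcal T$ started from $X=0$ converge, the model is in the easy phase.*

*(b) If $\mathcal T\mu=\nu$ and $\mathcal T\nu=\mu$, then $f_{\rm LP}\ge\Phi(\mu,\nu)$.*

*Proof.* (a) The recursion is decreasing. So a message computed from any boundary values beyond depth $r$ lies between those computed from zero inputs at depths $r$ and $r+1$. These two are ordered and bounded by the field of the sending node. Convergence of their laws therefore means that the influence of the boundary vanishes in $L^1$. Capping only replaces $X_{i\to j}$ by $\min(X_{i\to j},w_j)$, so the same is true of the capped model.

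Suppose $\Pr(o\in\mathcal B)>0$, and apply Lemma 5 with length $2R$. With probability at least $c/2K$, the root starts a $c$-forcing path of length $R$. Consider the two configurations that equal $x$ off the core and are pure on it. Both have zero slack. One agrees with the bits of the path, and the other disagrees.

Fix either one at depth $R$. Compare the best value of $F$ having $\sigma_o=b_0$ with the best value having $\sigma_o\ne b_0$. By (4), the difference is non-negative for the first boundary and at most $-c$ for the second. Up to sign, this difference is $w_o$ minus the incoming messages. So the influence of the boundary does not vanish, a contradiction.

(b) Assign $\mu$ and $\nu$ at random to the two sides of $\mathbb T$. Kolmogorov's extension theorem gives an invariant solution of (8) in which messages from disjoint branches are independent and have these laws. Put $B_i=w_i-\sum_jX_{j\to i}$. Let $\xi_i$ be $1$, $\frac12$ or $0$ as $B_i$ is positive, zero or negative. Then $F(\xi)$ is the sum of $(B_i)_+$ over nodes and of

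$$\xi_iX_{j\to i}+\xi_jX_{i\to j}-J_{ij}(\xi_i+\xi_j-1)_+$$

over links. We claim that this link term is at least the smaller of the two messages.

This is clear when $\xi_i+\xi_j=1$. For the other cases, note that $X_{i\to j}$ is $B_i+X_{j\to i}$ clipped to $[0,J]$. If $\xi_i+\xi_j>1$, both messages must therefore equal $J$. If $\xi_i+\xi_j<1$, both must vanish. The claim follows. Thus $\xi$ has value at least $\Phi(\mu,\nu)$ per node, while by (4) its value is at most $f_{\rm LP}$. ∎

### 6.2 The AT Lines

Let $h\in\{1,2\}$ and $J=1$. Messages in $\{0,1\}$ form a closed set, as found in [1]. On their mean $q$, the map $\mathcal T$ acts by

$$t(q)=\phi_d\Pr\big(\mathrm{Bin}(K-1,q)<h\big).$$

This decreasing map has one fixed point $p$, which increases with $\phi_d$. At this point

$$|t'(p)|=\frac{h\Pr(\mathrm{Bin}(K-1,p)=h)}{\Pr(\mathrm{Bin}(K-1,p)<h)},$$

which increases strictly with $p$. For $h=1$ it equals 1 at $p=1/K$. For $h=2$ it equals 1 when $s=1-p$ solves

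$$K(K-2)s^2-(K-1)(2K-3)s+(K-1)(K-2)=0.$$

The corresponding values of $\phi_d$ are those in (3).

Let $\phi_d\le\phi_d^{\rm AT}$. The function $|t'|^{-1/2}\propto q^{-(h-1)/2}(1-q)^{-(K-1-h)/2}$ has positive second derivative on $(0,1)$. Equivalently, $t$ has negative Schwarzian derivative, a property preserved under composition [22]. So $[(t\circ t)']^{-1/2}$ is strictly convex.

An orbit of period two would give points on both sides of $p$ where $(t\circ t)'=1$. Strict convexity would then force $t'(p)^2>1$, which is false. The even and odd iterates from 0 are monotone, so both converge to $p$. By Proposition 2(a), the model is in the easy phase.

Let $\phi_d>\phi_d^{\rm AT}$. Then $t(t(q))>q$ between $p$ and the next fixed point $p^+$ of $t\circ t$. Identifying Bernoulli laws with their means, direct differentiation gives

$$\frac{d}{dq}\Phi(q,t(q))=\frac K2\,|t'(q)|\,\big[t(t(q))-q\big].$$

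By Proposition 2(b) and (9),

$$f_{\rm LP}\ge\Phi(p^+,t(p^+))>\Phi(p,p)\ge f_{\rm ran},$$

so the model is in the hard phase. With (2) and the Appendix, this proves Theorem 2.

### 6.3 Exponential Weights

Let $w$ be exponential with mean 1, and let $J=\infty$. Suppose each input is exponential with probability $2q$ and zero otherwise. By lack of memory, the output has the same form, with $q$ replaced by $\frac12(1-q)^{K-1}$ [6]. For two such laws,

$$\Phi=\tfrac12\big[(1-q)^K+(1-q')^K+2Kqq'\big].$$

This is the map of Section 6.2 at $h=1$ and $\phi_d=\frac12$, with twice its functional. The model is therefore in the hard phase exactly when $K^{K-2}/(K-1)^{K-1}<\frac12$. The left side equals $3/4$, $16/27$ and $125/256$ for $K=3,4,5$. For $K\ge6$ it is less than $e/K<\frac12$. This proves Theorem 3.

## 7. Conclusion

For antiferromagnets with independent disorder on regular networks of large girth, approximability is decided by whether the core contains branching clusters. If it does not, local rules attain the linear programming bound. If it does, random networks miss this bound, and the two pure colourings of the core can encode MAX-CUT. In the source location model, the change occurs exactly on the two AT lines of Yeung and Wong.

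Some questions remain open. Theorem 1 covers $1<h<2$, but we have not computed the boundary there. For $h>2$, the reduction (2) to a pair interaction is no longer exact. We do not know whether the girth condition can be removed in the easy phase. Our hard instances have random disorder on designed networks, and we make no claim of hardness on the random network itself.

## Appendix. Exact Ground States below the AT Lines

Let $h\in\{1,2\}$ and $\phi_d<\phi_d^{\rm AT}$, and use the uncapped coupling $J=1$. All nodes start undecided. In each round, an undecided node $i$ is set to 0 if at least $w_i$ of its neighbours are at 1. Otherwise it is set to 1 if at most $w_i$ of its neighbours are not at 0. Neither move can lower $F$, so some optimum agrees with all decisions. For $h=1$ this is leaf removal [9].

Consider a branch whose parent is held undecided. Let $a_r$ and $b_r$ be the probabilities that, after $r$ rounds, its top node is at 1 and is not at 0, respectively. Then $a_{r+1}=t(b_r)$ and $b_{r+1}=t(a_r)$. Both tend to $p$, since $t$ has no orbit of period two.

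Suppose all nodes of a path stay undecided. Each interior node must be deficient. After $r$ rounds, at most $h-1$ of its $K-2$ side branches can be at 1, and at least $h-1$ must be different from 0. The probability of passing this test tends to

$$\phi_d\Pr\big(\mathrm{Bin}(K-2,p)=h-1\big)=\frac{|t'(p)|}{K-1}.$$

Fix $r$ so that it is at most $\lambda/(K-1)$, with $\lambda<1$.

Call a path of $\ell$ links a *strand* if all its interior nodes pass the test. If the girth exceeds $2(\ell+r)+2$, the tests along a path are independent. The expected number of strands starting at a node is then at most $K\lambda^{\ell-1}$. Paths at distance greater than $2r$ from one another are strands independently.

We bound the undecided component of a node $i$ by a witness tree argument in the manner of Beck [23]. Start with the set $Y=\{i\}$. Suppose the component has a node at distance greater than $2r+\ell+1$ from $Y$. Follow a path in the component from that node towards $i$, until it first reaches distance $2r+1$ from $Y$. Its last $\ell$ links form a strand. Add this strand to $Y$ and repeat. If the process stops with fewer than $j$ strands, the component has at most $C'j$ nodes, where $C'$ depends only on $K$, $r$ and $\ell$.

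Each new strand starts at one of at most $b=(\ell+1)K^{2r+1}$ positions relative to $i$ or to an earlier strand. There are at most $(eb)^j$ trees of positions for $j$ strands. So the probability of obtaining $j$ strands is at most $(ebK\lambda^{\ell-1})^j$, which is at most $2^{-j}$ for a large fixed $\ell$.

With probability at least $1-1/N$, every undecided component therefore has $O(\log N)$ nodes. Exhaustive search in each component completes an optimum in polynomial time. ∎
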